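# Optimal investment with transaction costs and without consistent prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite-horizon market with finitely many assets. Some are semimartingales traded without frictions. The others are traded against cash at nonnegative càdlàg bid and ask prices, whose spread is bounded away from zero along each path. The agent must be solvent at all times, also immediately after a trade that precedes a predictable jump.

We prove that every quasi-convex, decreasing, lower semicontinuous risk functional has a minimizer if and only if there is no unbounded profit with bounded risk, and we reduce this condition to one on frictionless gains. When all risky assets carry costs the condition always holds, so optimal strategies exist without any assumption on arbitrage.

**Key Words:** transaction costs – solvency – unbounded profit with bounded risk – utility maximization

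**Mathematics Subject Classification (2020):** 91G10, 60H05, 60G48

## 1 Introduction

In a frictionless semimartingale market, the condition that makes optimal investment possible is known exactly. It is *no unbounded profit with bounded risk* (NUPBR): the terminal values of solvent portfolios with a given capital must be bounded in probability (Karatzas and Kardaras [KK07]). We ask the same question under proportional transaction costs.

Our market has a cash account, $m\ge0$ frictionless assets, and $d\ge1$ assets with a bid-ask spread. An agent with capital $c$ faces the problem

$$\min_{\eta\in\mathcal A_c}F(V_T(\eta)),$$

where $\mathcal A_c$ is the set of solvent strategies, $V_T$ is the final liquidation value, and $F$ is a risk functional.

For $m=0$, Guasoni [Gua02] proved that this problem has a solution if prices are quasi-left continuous and there is a *consistent price system* for strictly smaller costs, that is, a process in a narrower spread which is a local martingale under an equivalent probability. Campi and Schachermayer [CS06] extended the underlying compactness argument to càdlàg prices.

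The later general existence theorems known to us keep a hypothesis of the same kind. Campi and Owen [CO11] and Kabanov and Sidorenko [KSi26] assume strictly consistent price systems. For one risky asset, Czichowsky and Schachermayer [CS16a], Bayraktar and Yu [BY18], and Czichowsky and Huwyler [CH22] assume local versions of them. Czichowsky, Peyre, Schachermayer and Yang [CPSY18] assume a two-way crossing property, which implies such a local version. For a single asset whose spread may vanish, Kühn [Küh23] proves closedness under strengthened forms of NUPBR and no arbitrage.

We show that consistent prices are not needed. Assume that the bid and ask prices are nonnegative and càdlàg, and that each spread has a positive infimum along each path. Require solvency both at every date and between a trade and a predictable jump that follows it. Our main result, Theorem 4.3, then says that optimal strategies exist for all risk functionals if and only if NUPBR holds at the actual costs. It also gives a criterion for NUPBR, with the following consequences.

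- If $m=0$, optimal strategies always exist, even in the presence of arbitrage. Both the no-arbitrage hypothesis and the quasi-left continuity of [Gua02] are removed.
- If the bids are locally bounded, or the frictionless prices are continuous, it is necessary and sufficient that the frictionless assets alone satisfy NUPBR.
- In general, frictionless gains must remain bounded when the costly assets serve as collateral. This is strictly more than NUPBR for the frictionless assets (Example 5.4).

For quasi-left continuous prices our solvency requirement is the usual one. At predictable jumps it is stronger than that of [CS16a, BY18, CH22]. We therefore treat their class of strategies too: for $m=0$, a one-period condition at predictable times suffices (Theorem 4.5), and this condition follows from their hypotheses. We do not treat vanishing spreads, direct exchanges between costly assets, or shadow prices.

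As in [Gua02], we use the direct method, but compactness has a different origin. We compare the market with a piecewise constant price inside the spread. Between two jumps of this price, trading the costly assets can only lose money, so solvency alone limits the volume. Related ideas appear in [CPSY18], where the wealth from one continuous asset is estimated by counting fluctuations, and in [Küh23], where wealth limits the positions built at a positive spread. For $m>0$ we must also take limits of stochastic integrals whose lower bound need not be locally bounded. For this we use the constrained optional decomposition of Föllmer and Kramkov [FK97].

Section 2 sets up the model. Section 3 proves compactness, and Section 4 derives the existence theorems. Section 5 treats expected utility and shows what fails when the assumptions are relaxed.

## 2 The market model

Let $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Relations between processes hold up to evanescence, and "increasing" is meant in the wide sense. We set $\Delta f_t=f_t-f_{t-}$, $\Delta^+f_t=f_{t+}-f_t$ and $f_{T+}=f_T$. A dot denotes stochastic integration, with integrals null at $0$.

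A *localizing sequence* is an increasing sequence of stopping times which almost surely equals $T$ from some index on. *Forward convex combinations* of $(x^n)$ are elements $y^n\in\operatorname{conv}(x^n,x^{n+1},\dots)$.

Cash has price $1$. The frictionless assets have prices $S$. The $i$-th costly asset is bought at $a^i$ and sold at $b^i$.

**Assumption 2.1.** $S$ is an $\mathbb R^m$-valued semimartingale. The $\mathbb R^d$-valued processes $a,b$ are adapted and càdlàg, and for every $i$

$$b^i\ge0,\qquad \inf_{t\le T}(a^i_t-b^i_t)>0\quad\text{a.s.}$$

The infimum may be random. In the notation of [Gua02], $b=(1-k)X$ and $a=(1+k)X$, where we take the cost process $k$ càdlàg and at most $1$.

As in [CS06], a position may change just before and just after a price jump.

**Definition 2.2.** Let $f$ be càdlàg, and let $L$ be increasing, with $L_0=0$ and continuous part $L^c$. Set

$$\int_0^tf\,dL=\int_0^tf_s\,dL^c_s+\sum_{0<s\le t}f_{s-}\Delta L_s+\sum_{0\le s<t}f_s\Delta^+L_s .$$

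If $f=f_j$ on $[t_j,t_{j+1})$ for a finite partition of $[0,T]$, then

$$\int_0^tf\,dL=\sum_jf_j\,(L_{t_{j+1}\wedge t}-L_{t_j\wedge t}).\tag{1}$$

**Lemma 2.3.** *If the increasing functions $L^n$, null at $0$, converge pointwise to a finite $L$, then $\int_0^tf\,dL^n\to\int_0^tf\,dL$ for every $t$ and every càdlàg $f$.*

*Proof.* For step functions this follows from (1). A càdlàg function is a uniform limit of step functions, and $|\int_0^tf\,dL^n|\le L^n_T\sup|f|$. ∎

A *strategy* is a triple $\eta=(\varphi,L,M)$. Here $\varphi$ is predictable and $S$-integrable. The cumulative purchases $L$ and sales $M$ are $\mathbb R^d$-valued, predictable, increasing and null at $0$. The position, the volume and the cash flow from the costly assets are

$$\theta=L-M,\qquad\Lambda=\sum_i(L^i+M^i),\qquad B_t=\sum_i\Big(\int_0^tb^i\,dM^i-\int_0^ta^i\,dL^i\Big).$$

A position $x\in\mathbb R^d$ can be liquidated for

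$$\ell_t(x)=\min\{\langle q,x\rangle: b_t\le q\le a_t\}.$$

Given the initial capital $c>0$, define

$$V_t=c+(\varphi\cdot S)_t+B_t+\ell_t(\theta_t),\qquad\widetilde V_t=c+(\varphi\cdot S)_{t-}+B_t+\ell_{t-}(\theta_t),$$

the latter for $t>0$. Both are liquidation values of the portfolio held at $t$: $\widetilde V_t$ before prices move, and $V_t$ after.

**Definition 2.4.** A strategy is *admissible*, written $\eta\in\mathcal A_c$, if $V\ge0$ and $\widetilde V\ge0$.

Both values are concave and positively homogeneous in $(c,\eta)$. Hence $\mathcal A_c$ is convex, and admissible strategies can be scaled and added. We allow simultaneous purchases and sales only for convenience: replacing $(L,M)$ by the Jordan decomposition of $\theta$ cannot decrease $V$ or $\widetilde V$.

**Lemma 2.5.** *A strategy is admissible if $\widetilde V\ge0$ and $V_T\ge0$. If $S,a,b$ are quasi-left continuous, it is also admissible if $V\ge0$.*

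*Proof.* Let $t<T$ and $b_t\le q\le a_t$. Then $\Delta^+B_t\le-\langle q,\Delta^+\theta_t\rangle$, so $B_{t+}+\ell_t(\theta_{t+})\le B_t+\langle q,\theta_t\rangle$. Minimizing over $q$ gives $V_t\ge\lim_{s\downarrow t}\widetilde V_s$, which proves the first claim.

In the second case the predictable process $\widetilde V$ equals $V$ at predictable times, and we apply the predictable section theorem. ∎

We now introduce the condition which turns out to characterize existence.

**Definition 2.6.** Let $\beta_t=\sup_{s\le t}\sum_ib^i_s$. There is *no unbounded profit against collateral* (NUPC) if

$$\mathcal K=\{(\varphi\cdot S)_T:\ \varphi\cdot S\ge-1-\beta\}$$

is bounded in probability.

The costly assets enter only through the credit line $\beta$. For $m=0$ we have $\mathcal K=\{0\}$, and (NUPC) holds trivially.

## 3 Compactness of admissible strategies

Assumption 2.1 is in force throughout this section, whose aim is the following result.

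**Proposition 3.1.** *Assume (NUPC). Every sequence in $\mathcal A_c$ has forward convex combinations $\eta^n=(\varphi^n,L^n,M^n)$ for which there is $\eta=(\varphi,L,M)\in\mathcal A_c$ such that, almost surely,*

$$(L^n_t,M^n_t)\to(L_t,M_t)\ \text{ for all }t,\qquad\lim_nV_T(\eta^n)\ \text{ exists and is at most }V_T(\eta).$$

We first bound the volume, then study limits of frictionless gains, and finally combine the two.

### 3.1 A bound on trading volume

A *step price* is an adapted càdlàg process $p$ in $\mathbb R^d$, piecewise constant with finitely many jumps, whose margins $\varepsilon^i=\min(a^i-p^i,\,p^i-b^i)$ satisfy

$$\delta:=\min_i\inf_t\varepsilon^i_t>0\quad\text{a.s.}$$

It need not have any martingale property. We associate with it

$$W_t=\sum_{0<s\le t}\max_i\frac{|\Delta p^i_s|}{\varepsilon^i_{s-}},\qquad\Xi=\prod_{0<s\le T}(1+\Delta W_s)<\infty .$$

**Lemma 3.2.** *There is a step price with $p^i\le b^i+2$ for all $i$.*

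*Proof.* Put $e^i=\min(1,(a^i-b^i)/2)$ and $y=b+e$. Let $\tau_0=0$ and

$$\tau_{j+1}=\inf\{t>\tau_j:\ |y^i_t-y^i_{\tau_j}|>e^i_t/2\text{ for some }i\},$$

with $\inf\emptyset=\infty$. By right continuity these stopping times increase strictly while they are finite. If $\tau_{j+1}$ is finite, some $y^i$ moves by at least $\inf_te^i_t/2>0$ from $\tau_j$ to $\tau_{j+1}$. Since $y$ has left limits, only finitely many $\tau_j$ are finite.

Set $p=y_{\tau_j}$ on $[\tau_j,\tau_{j+1})$. Then $b+e/2\le p\le b+3e/2\le a-e/2$. ∎

**Lemma 3.3.** *Let $p$ be a step price, $\eta$ a strategy, and $\Phi=c+\varphi\cdot S+\theta\cdot p$. For $t>0$,*

$$V_t\le\Phi_t-\delta\Lambda_t,\qquad\widetilde V_t\le\Phi_{t-}-\sum_i\varepsilon^i_{t-}|\theta^i_t|.\tag{2}$$

*If $\eta\in\mathcal A_c$, then $\Phi\ge0$ and $\langle\theta,\Delta p\rangle\le\Phi_-\Delta W$. In particular, when $m=0$,*

$$V_T+\delta\Lambda_T\le c\,\Xi\qquad\text{for every }\eta\in\mathcal A_c.\tag{3}$$

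*Proof.* We have $b^i\le p^i-\delta$ and $a^i\ge p^i+\delta$. Summation by parts in (1) therefore gives

$$B_t\le-\langle p_{t-},\theta_t\rangle+(\theta\cdot p)_{t-}-\delta\Lambda_t .$$

Moreover,

$$\ell_t(\theta_t)\le\langle p_t,\theta_t\rangle,\qquad\ell_{t-}(\theta_t)\le\langle p_{t-},\theta_t\rangle-\sum_i\varepsilon^i_{t-}|\theta^i_t|.$$

Adding these inequalities proves (2). For admissible $\eta$ we get $\Phi\ge0$ and

$$\langle\theta_t,\Delta p_t\rangle\le\Delta W_t\sum_i\varepsilon^i_{t-}|\theta^i_t|\le\Phi_{t-}\Delta W_t .$$

If $m=0$, then $\Phi$ changes only at jumps of $p$, where $\Phi\le\Phi_-(1+\Delta W)$. Thus $\Phi_T\le c\,\Xi$. ∎

For $m>0$ the pathwise bound (3) is replaced by a bound in probability. Call an adapted, càdlàg, increasing process $J$ with $J_0=0$ *controlled* if $\Delta J\le g(1+\beta)$ for some locally bounded predictable $g$.

**Lemma 3.4.** *Assume (NUPC), and let $J$ be controlled and $u>0$. The following families are bounded in probability:*

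*i) the variables $\sup_t(\varphi\cdot S)_t$, where $\varphi\cdot S\ge-u-J$;*

*ii) the variables $\Phi_T$, where $\Phi$ is a nonnegative semimartingale, $\Phi_0\le u$, and $\varphi\cdot S+\Phi_-\cdot J-\Phi$ is increasing for some $\varphi$.*

*Proof.* i) Take a localizing sequence $(\sigma_j)$ with $g\le j$ and $J_-\le j$ on $(0,\sigma_j]$. Then $J^{\sigma_j}\le2j(1+\beta)$. Stop $\varphi\cdot S$ at $\sigma_j$, or when it first exceeds $N$ if this comes earlier. Since $\beta$ increases, the stopped integral is at least $-(u+2j)(1+\beta)$. Hence

$$P\big(\sup_t(\varphi\cdot S)_t>N\big)\le P(\sigma_j<T)+\sup_{f\in\mathcal K}P\Big(f\ge\frac N{u+2j}\Big).$$

Let $N\to\infty$ and then $j\to\infty$.

ii) Put $\psi=\varphi/(1+\Phi_-)$. By Itô's formula and the concavity of the logarithm,

$$0\le\log(1+\Phi)\le\log(1+u)+\frac1{1+\Phi_-}\cdot\Phi\le u+\psi\cdot S+J .$$

So i) applies to $\psi$, and the same inequality bounds $\Phi_T$. ∎

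### 3.2 Limits of frictionless gains

**Proposition 3.5.** *Assume (NUPC). Let $J$ be controlled, $u>0$, and $\varphi^n\cdot S\ge-u-J$ for all $n$. There is an $S$-integrable $\varphi$ such that*

$$(\varphi\cdot S)_T\ge\liminf_n(\varphi^n\cdot S)_T,\qquad(\varphi\cdot S)_{t-}\ge\liminf_n(\varphi^n\cdot S)_{t-}\quad\text{for all }t\in(0,T].$$

Delbaen and Schachermayer [DS99] prove a result of this type for a local martingale $S$ and an integrable lower bound. Here we have neither. Deducing closedness from optional decomposition is an established method [FK97, LŽ13, CCFM17], and we use the following theorem.

A family $\mathcal S$ of semimartingales is *predictably convex* if $h\cdot Y+(1-h)\cdot Y'\in\mathcal S$ for all $Y,Y'\in\mathcal S$ and all predictable $h$ with values in $[0,1]$. Let $\mathcal P(\mathcal S)$ be the set of $Q\sim P$ for which there is a predictable càdlàg increasing $A$, null at $0$, such that $Y-A$ is a local $Q$-supermartingale for all $Y\in\mathcal S$.

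**Theorem 3.6** ([FK97], Lemma 2.1 and Theorem 3.1). *Let $\mathcal S$ be a predictably convex family of semimartingales, each null at $0$ and locally bounded below. Suppose that $0\in\mathcal S$, that $\mathcal S$ is closed in the semimartingale topology, and that $\mathcal P(\mathcal S)\ne\emptyset$. Then each $Q\in\mathcal P(\mathcal S)$ has a smallest process $A^Q$ as above.*

*A nonnegative adapted càdlàg process $R$ has the form $R_0+Y-C$, with $Y\in\mathcal S$ and $C$ increasing, if and only if $R-A^Q$ is a local $Q$-supermartingale for every $Q\in\mathcal P(\mathcal S)$.*

Until the end of this subsection, assume (NUPC) and fix a controlled $J$. For $K\ge1$ let

$$\mathcal S_K=\{Y=\psi\cdot S+h\cdot J:\ h\text{ predictable},\ 0\le h\le1,\ \Delta Y\ge-K\}.$$

Let $\mathcal D_K$ be the set of nonnegative processes $R=R_0+Y-C$, with $Y\in\mathcal S_K$ and $C$ adapted, càdlàg, increasing and null at $0$.

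**Lemma 3.7.** *There is a localizing sequence $(\sigma_j)$ such that every family $\mathcal S_K^j=\{Y^{\sigma_j}:Y\in\mathcal S_K\}$ satisfies the hypotheses of Theorem 3.6.*

*Proof.* For any $\sigma_j$, the family is predictably convex and contains $0$. Its elements are locally bounded below because their jumps are bounded below.

*Closedness.* Let $Y^n=\psi^n\cdot S+h^n\cdot J\in\mathcal S_K^j$ converge to $Y$. Pass to a subsequence whose Émery distances from $Y$ are summable, so that all forward convex combinations also converge to $Y$.

The $h^n$ are bounded in $L^2$ of the finite measure $dJ\,dP/(1+J_T)$ on the predictable $\sigma$-field. By Mazur's lemma we may assume that they converge in this space to some $h$ with values in $[0,1]$. Then $h^n\cdot J\to h\cdot J$ and $\psi^n\cdot S\to Y-h\cdot J$ in the semimartingale topology. The stochastic integrals with respect to $S$ form a closed space [Mém80], so $Y=\psi\cdot S+h\cdot J$ for some $\psi$. The properties $\Delta Y\ge-K$ and $Y=Y^{\sigma_j}$ pass to the limit.

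*A deflator.* We use a standard construction (compare [IP15]). Let

$$\mathcal X=\{\mathcal E(Y):Y\in\mathcal S_1,\ \Delta Y>-1\},$$

where $\mathcal E$ is the stochastic exponential. This set contains $1$. By predictable convexity it is convex, and it is stable under switching from $G$ to $G_tG'/G'_t$ at a time $t$ on an event in $\mathcal F_t$.

Its terminal values are bounded in probability by Lemma 3.4 ii). A convex set of nonnegative variables that is bounded in probability is bounded in $L^1(Q_0)$ for some $Q_0\sim P$ [Yan80]. With this $Q_0$, define

$$\hat Z_t=\operatorname*{ess\,sup}_{G\in\mathcal X}E_{Q_0}[G_T/G_t\mid\mathcal F_t]\ge1 .$$

Then $\hat Z_0<\infty$. By switching, the family under the supremum is directed upwards, and for $G\in\mathcal X$ and $s\le t$,

$$E_{Q_0}[G_t\hat Z_t\mid\mathcal F_s]=\operatorname*{ess\,sup}_{G'\in\mathcal X}E_{Q_0}[G_tG'_T/G'_t\mid\mathcal F_s]\le G_s\hat Z_s .$$

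Right limits of $\hat Z$ along the rationals give a càdlàg $Z\ge1$ such that $GZ$ is a $Q_0$-supermartingale for every $G\in\mathcal X$.

*A measure in $\mathcal P(\mathcal S_K^j)$.* The multiplicative decomposition [JS03, II.8.21] of the supermartingale $Z$ reads $Z=N/\mathcal E(A)$. Here $N$ is a strictly positive local $Q_0$-martingale and $A$ is predictable and increasing. Choose $(\sigma_j)$ so that $N^{\sigma_j}$ is a martingale, and let $dQ_j/dQ_0=N_{\sigma_j}/N_0$.

For $Y\in\mathcal S_K$ put $Y'=Y/(2K)$ and $D=\mathcal E(Y')/\mathcal E(A)$. Since $\mathcal E(Y')\in\mathcal X$, the process $D^{\sigma_j}$ is a $Q_j$-supermartingale. Integration by parts in $\mathcal E(Y')=D\,\mathcal E(A)$ gives

$$Y'-A=\frac{1+\Delta A}{D_-}\cdot D .$$

The integrand is positive, predictable and locally bounded. Hence $(Y-2KA)^{\sigma_j}$ is a local $Q_j$-supermartingale, and $Q_j\in\mathcal P(\mathcal S_K^j)$. ∎

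An *optional strong supermartingale* is an optional process that is integrable at all stopping times and satisfies the supermartingale inequality between them. Such a process $D$ has finite left and right limits, $D\ge D_+$, and $D_+$ is a càdlàg supermartingale [DM82, Appendix I]. Its use to describe limits of supermartingales and of their left limits comes from [CS16b].

**Lemma 3.8.** *Let $R^n\in\mathcal D_K$ with $R^n_0\le u$, and let $\bar R=\liminf_nR^n$. Then $\bar R$ is finite and has finite one-sided limits. The process $R=\bar R_+$ belongs to $\mathcal D_K$, and*

$$R\le\bar R,\qquad R_-\ge\liminf_nR^n_-\ \text{ on }(0,T].$$

*Proof.* Fix $j$ and $Q\in\mathcal P(\mathcal S_K^j)$, and write $A=A^Q$. Let $(\nu_i)$ be a localizing sequence with $A^{\nu_i}$ bounded, and put $\sigma=\sigma_j\wedge\nu_i$.

Each $D^n=(R^n)^\sigma-A^{\nu_i}$ is bounded below, and is a local $Q$-supermartingale minus an increasing process. It is therefore a $Q$-supermartingale. The lower bound does not depend on $n$, so by Fatou's lemma

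$$D=\liminf_nD^n=\bar R^\sigma-A^{\nu_i}$$

is an optional strong supermartingale.

Let $\tau$ be a predictable time with values in $(0,T]$, announced by $(\tau_l)$. The variable $\xi=\liminf_nD^n_{\tau-}$ is $\mathcal F_{\tau-}$-measurable. Two applications of Fatou's lemma give $E_Q[\xi\mid\mathcal F_{\tau_l}]\le D_{\tau_l}$. Letting $l\to\infty$ yields $\xi\le D_{\tau-}$. By the predictable section theorem, $\liminf_nD^n_-\le D_-$.

Take one $Q$ for each $j$. The events $\{\sigma=T\}$ then cover $\Omega$ up to a null set as $i,j$ vary. This proves every assertion except $R\in\mathcal D_K$.

Return to an arbitrary $Q\in\mathcal P(\mathcal S_K^j)$. Since $0\le R\le\bar R$, the process

$$R^\sigma-A^{\nu_i}=D_+-(\bar R_\sigma-R_\sigma)1_{[\sigma,T]}$$

is a $Q$-supermartingale. Theorem 3.6 gives $R^{\sigma_j}=R_0+Y^j-C^j$ with $Y^j\in\mathcal S_K^j$. Using the increments of $(Y^j,C^j)$ on $(\sigma_{j-1},\sigma_j]$, with $\sigma_0=0$, we obtain $R\in\mathcal D_K$. ∎

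The integrals in Proposition 3.5 have no common bound on their jumps. We therefore apply Lemma 3.8 twice, first to truncated processes and then to remove the truncation.

*Proof of Proposition 3.5.* Let $R^n=u+\varphi^n\cdot S+J\ge0$ and $\bar R=\liminf_nR^n$. Let $K\ge u$ be an integer. By the Meyer–Itô formula for the concave function $x\wedge K$,

$$R^n\wedge K=u+1_{\{R^n_-\le K\}}\cdot R^n-C$$

with $C$ increasing. The integral has jumps at least $-K$, so $R^n\wedge K\in\mathcal D_K$. Lemma 3.8 shows that $R^{(K)}=(\bar R\wedge K)_+$ belongs to $\mathcal D_K$, that $R^{(K)}_0\le u$, and that

$$R^{(K)}_-\ge K\wedge\liminf_nR^n_- .\tag{4}$$

In particular $0\le R^{(K)}\le u+\psi^K\cdot S+J$ for some $\psi^K$. By Lemma 3.4 i), the variables $\sup_tR^{(K)}_t$ are bounded in probability. They increase with $K$, so their limit is finite a.s. Since $R^{(K)}=R^{(K+1)}\wedge K$, almost every path of $R^{(K)}$ is eventually independent of $K$. Hence there is an adapted càdlàg $R$ with $R\wedge K=R^{(K)}$ for all $K$. By (4),

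$$R_0\le u,\qquad R_T=\bar R_T,\qquad R_-\ge\liminf_nR^n_- .\tag{5}$$

For integers $k\ge u$, the times $\rho_k=\inf\{t:R_t>k\}\wedge T$ form a localizing sequence. Let $K\ge k$, and write $R\wedge K=R_0+Y-C$ with $Y\in\mathcal S_K$. On $(0,\rho_k]$ we have $R_-\le k$, so

$$\Delta Y\ge\Delta(R\wedge K)\ge-k .$$

Thus $(R\wedge K)^{\rho_k}\in\mathcal D_k$ for every $K\ge k$. Lemma 3.8, applied to this sequence in $K$, gives $R^{\rho_k}\in\mathcal D_k$.

Pasting these decompositions along $(\rho_k)$ yields

$$R=R_0+\varphi\cdot S+h\cdot J-C\le u+\varphi\cdot S+J .$$

Together with (5), this proves the proposition. ∎

### 3.3 Passing to the limit

We recall two selection principles. The second is essentially Proposition 3.4 of [CS06], and we include its short proof.

**Lemma 3.9** ([DS94], Lemma A1.1). *A sequence of nonnegative random variables whose convex hull is bounded in probability has forward convex combinations that converge a.s. to a finite limit.*

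**Lemma 3.10.** *Let $L^n$ be predictable increasing processes, null at $0$, with $\sup_nL^n_T<\infty$ a.s. There are forward convex combinations which almost surely converge for all $t$ to a predictable increasing process.*

*Proof.* By Lemma 3.9 and a diagonal argument, we may assume that $L^n_q\to l_q$ a.s. for all rational $q$ and for $q=T$. Put $\hat L_t=\inf_{q>t}l_q$ for $t<T$, and $\hat L_T=l_T$. This process is adapted and càdlàg. By monotonicity, $L^n_t\to\hat L_t$ whenever $0<t<T$ and $\Delta\hat L_t=0$.

The jumps of $\hat L$ are exhausted by countably many stopping times, and a second diagonal argument gives convergence at these times. The limit is predictable as a pointwise limit of predictable processes. ∎

*Proof of Proposition 3.1.* Take $p$ from Lemma 3.2. Then $|\Delta p^i|\le2+\beta$, and each $1/\varepsilon^i_-$ is locally bounded, so $W$ is controlled. By Lemmas 3.3 and 3.4 ii), the set $\{\Phi_T(\eta):\eta\in\mathcal A_c\}$ is bounded in probability. It is convex, since $\Phi$ is affine in $\eta$.

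By Lemma 3.9 we may assume that $\Phi^n_T$ converges a.s. to a finite limit. Then $\sup_n\Lambda^n_T<\infty$ by (2). By Lemma 3.10 we may also assume that $(L^n,M^n)\to(L,M)$ pointwise. It follows that $\theta^n\to\theta$, $\theta^n\cdot p\to\theta\cdot p$ and, by Lemma 2.3, $B^n\to B$. Consequently $(\varphi^n\cdot S)_T$ and $V_T(\eta^n)$ converge a.s.

The process $\Gamma=\sup_n\Lambda^n$ is finite, increasing and predictable. It is locally bounded, since it is at most the sum of the left-continuous process $\Gamma_-$ and the predictable càdlàg process $\sum_{s\le\cdot}\Delta\Gamma_s$. Therefore

$$J_t=\sum_{0<s\le t}\Gamma_s\max_i|\Delta p^i_s|$$

is controlled, and $\varphi^n\cdot S=\Phi^n-c-\theta^n\cdot p\ge-c-J$.

Take $\varphi$ from Proposition 3.5, and let $\eta=(\varphi,L,M)$. Then

$$\widetilde V(\eta)\ge\liminf_n\widetilde V(\eta^n)\ge0,\qquad V_T(\eta)\ge\lim_nV_T(\eta^n)\ge0 .$$

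By Lemma 2.5, $\eta$ is admissible. ∎

## 4 Existence of optimal strategies

**Definition 4.1.** A *risk functional* is a map $F:L^0_+\to(-\infty,\infty]$ such that:

i) $F(\lambda f+(1-\lambda)g)\le\max(F(f),F(g))$ for $0\le\lambda\le1$;

ii) $f\le g$ implies $F(f)\ge F(g)$;

iii) $f_n\to f$ a.s. implies $F(f)\le\liminf_nF(f_n)$.

**Remark 4.2.** One example is $F(f)=\rho(f-H)$, with $\rho$ as in [Gua02, Definition 4.1] and a liability $H$ bounded above. Another is the shortfall $F(f)=E[l((f-H)^-)]$, with $l\ge0$ increasing and convex and $H$ any real random variable.

A *utility* is an increasing concave function $U:(0,\infty)\to\mathbb R$, extended by $U(0)=U(0+)$. An expectation is $-\infty$ if the negative part is not integrable.

### 4.1 A necessary and sufficient condition

**Theorem 4.3.** *Under Assumption 2.1, for any $c>0$, the following are equivalent.*

*i) (NUPC) holds.*

*ii) NUPBR holds: $\{V_T(\eta):\eta\in\mathcal A_c\}$ is bounded in probability.*

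*iii) The conclusion of Proposition 3.1 holds.*

*iv) For every risk functional $F$, the map $\eta\mapsto F(V_T(\eta))$ attains its minimum on $\mathcal A_c$.*

*v) For some strictly increasing utility $U$, the map $\eta\mapsto E[U(V_T(\eta))]$ attains a finite maximum on $\mathcal A_c$.*

*Proof.* The implication i) ⇒ iii) is Proposition 3.1.

iii) ⇒ iv). Since $V_T$ is concave and $F$ is decreasing and quasi-convex, forward convex combinations of a minimizing sequence are again minimizing. With $\eta^n$ and $\eta$ given by iii),

$$F(V_T(\eta))\le F\big(\lim_nV_T(\eta^n)\big)\le\liminf_nF(V_T(\eta^n)).$$

iv) ⇒ v). Take $F(f)=E[e^{-f}]$.

v) ⇒ ii). This step is familiar from the frictionless case [KK07]; see also [BY18]. Let $\hat f=V_T(\hat\eta)$ be optimal, and suppose that ii) fails. Then there are $\alpha>0$ and $f^n=V_T(\eta^n)$, with $\eta^n\in\mathcal A_c$, such that $P(f^n>2n^2)\ge2\alpha$. Choose $N>0$ with $P(\hat f>N)\le\alpha$.

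Mix $\hat\eta$, $\eta^n$ and the zero strategy with weights $1-\frac1n$, $\frac1{2n}$, $\frac1{2n}$. The final value $g^n$ satisfies

$$g^n\ge\Big(1-\frac1n\Big)\hat f+\frac{f^n+c}{2n},\qquad U(g^n)\ge\Big(1-\frac1n\Big)U(\hat f)+\frac1nU(c/2).$$

The event $\{f^n>2n^2,\ \hat f\le N\}$ has probability at least $\alpha$. For $n\ge N+1$ we have on this event $U(g^n)\ge U(\hat f)+U(N+1)-U(N)$. Hence

$$\liminf_nE[U(g^n)]\ge E[U(\hat f)]+\alpha\,\big(U(N+1)-U(N)\big),$$

which contradicts optimality.

ii) ⇒ i). Let $\varphi\cdot S\ge-1-\beta$, and put $\sigma_j=\inf\{t:\sum_ib^i_t>j\}\wedge T$. On $[0,\sigma_j]$ we have $\beta\le j+\sum_ib^i$. With capital $c_j=1+j+\sum_ia^i_0$, use the strategy

$$\varphi1_{[0,\sigma_j]},\qquad L^i=1_{(0,T]},\qquad M^i=1_{(\sigma_j,T]} .$$

For $t>0$ we have $\widetilde V_t=V_{t-}$ and

$$V_t=1+j+(\varphi\cdot S)_{t\wedge\sigma_j}+\sum_ib^i_{t\wedge\sigma_j}\ge0 .$$

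So the strategy lies in $\mathcal A_{c_j}$, and $V_T\ge(\varphi\cdot S)_T$ on $\{\sigma_j=T\}$. By scaling, ii) holds for the capital $c_j$, which does not depend on $\varphi$. Since $P(\sigma_j<T)\to0$ and $\mathcal K$ is bounded below by $-1-\beta_T$, the set $\mathcal K$ is bounded in probability. ∎

**Corollary 4.4.** *Let Assumption 2.1 hold.*

*a) If $m=0$, all five statements of Theorem 4.3 are true.*

*b) If $b$ is locally bounded, or if $S$ is continuous, they are equivalent to NUPBR for $S$ alone, that is, to boundedness in probability of $\{(\varphi\cdot S)_T:\varphi\cdot S\ge-1\}$.*

*Proof.* In a), (NUPC) is trivial. In b), (NUPC) implies NUPBR for $S$ because $\beta\ge0$.

For the converse, it suffices to find a localizing sequence $(\sigma_j)$ and constants $K_j$ such that $\varphi\cdot S\ge-1-\beta$ implies $(\varphi\cdot S)^{\sigma_j}\ge-K_j$. If $b$ is locally bounded, choose $\sigma_j$ with $\beta^{\sigma_j}$ bounded. If $S$ is continuous, take $\sigma_j=\inf\{t:\beta_t>j\}\wedge T$ and $K_j=1+j$. The bound holds before $\sigma_j$, and at $\sigma_j$ by continuity. ∎

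### 4.2 Solvency after the price move only

Let $\mathcal A'_c$ be the set of strategies with $V\ge0$. This is the class used in [CS16a, BY18, CH22]. By Lemma 2.5 it can be larger than $\mathcal A_c$ only if there are predictable jumps. For a predictable time $\tau$ and $x,y\in\mathbb R^d_+$, put

$$g_\tau(x,y)=\langle b_{\tau-},y\rangle-\langle a_{\tau-},x\rangle+\ell_\tau(x-y).$$

This is the profit from buying $x$ and selling $y$ just before $\tau$, and liquidating at $\tau$.

**Theorem 4.5.** *Let Assumption 2.1 hold with $m=0$. Suppose that, for every predictable $\tau$ with values in $(0,T]$ and all $\mathcal F_{\tau-}$-measurable $x,y$ with values in $\mathbb R^d_+$,*

$$g_\tau(x,y)\ge0\ \text{ a.s.}\quad\Longrightarrow\quad x=y=0\ \text{ a.s.}\tag{6}$$

*Then, for every risk functional $F$, the map $\eta\mapsto F(V_T(\eta))$ attains its minimum on $\mathcal A'_c$.*

*Proof.* Let $a^*=\max_i\sup_ta^i_t$. For $\tau$ as above, let $\mathcal G$ be the set of $\mathcal F_{\tau-}$-measurable pairs $(x,y)\ge0$ with $g_\tau(x,y)\ge-c-2a^*$. Let $C_\tau$ be the essential supremum of their $\ell^1$-norms. Since $\mathcal G$ is stable under pasting along events in $\mathcal F_{\tau-}$, the norms of some sequence in $\mathcal G$ increase to $C_\tau$.

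On $\{C_\tau=\infty\}$, normalize this sequence and pass to an $\mathcal F_{\tau-}$-measurable convergent subsequence [KSt01, Lemma 2]. The limit has norm one and satisfies $g_\tau\ge0$. Extend it by zero off this event. Then (6) shows that $C_\tau<\infty$ a.s.

For $\eta\in\mathcal A'_c$ we have

$$0\le V_\tau\le c+2a^*\Lambda_{\tau-}+g_\tau(\Delta L_\tau,\Delta M_\tau).$$

So $(\Delta L_\tau,\Delta M_\tau)/(1+\Lambda_{\tau-})\in\mathcal G$, and

$$\Delta\Lambda_\tau\le C_\tau(1+\Lambda_{\tau-}).\tag{7}$$

An estimate (7), with a finite $C_\tau$ independent of $\eta$, then holds at every positive stopping time. Indeed, its accessible part is covered by countably many predictable times, and the predictable process $\Lambda$ has no left jump at its totally inaccessible part.

Let $p$ be a step price. The first inequality in (2) gives $\delta\Lambda\le\Phi$. At each jump time $\tau$ of $p$, therefore,

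$$\Phi_\tau\le\Phi_{\tau-}+\max_i|\Delta p^i_\tau|\,(1+C_\tau)(1+\Phi_{\tau-}/\delta).$$

Between these finitely many times $\Phi$ is constant. Hence one finite random variable bounds $\Lambda_T$ for all $\eta\in\mathcal A'_c$.

By Lemmas 3.10 and 2.3, a minimizing sequence has forward convex combinations $\eta^n$ with $V_t(\eta^n)\to V_t(\eta)$ for all $t$, for some strategy $\eta$. This $\eta$ lies in $\mathcal A'_c$, and it is optimal by the argument for iii) ⇒ iv) above. ∎

**Remark 4.6.** Condition (6) follows from the local existence of a strictly consistent price system. Suppose that $b\le\tilde X\le a$ and $b_-<\tilde X_-<a_-$, and that $\tilde X^{\sigma_n}$ is a martingale under some $Q_n\sim P$, for a localizing sequence $(\sigma_n)$. Then $g_\tau(x,y)\le\langle x-y,\Delta\tilde X_\tau\rangle$, strictly where $(x,y)\neq0$. On $\{\tau\le\sigma_n\}$ the right side has zero $Q_n$-conditional expectation given $\mathcal F_{\tau-}$, and (6) follows. Unlike that hypothesis, (6) restricts nothing but the predictable jumps.

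## 5 Examples and counterexamples

### 5.1 Utility maximization

For a utility $U$, let $u(x)=\sup_{\eta\in\mathcal A_x}E[U(V_T(\eta))]$.

**Theorem 5.1.** *Let Assumption 2.1 and (NUPC) hold. The supremum $u(c)$ is finite and attained in each of the following cases:*

*a) $\limsup_{x\to\infty}u(x)/x\le0$;*

*b) $m=0$ and $E[U^+(c\,\Xi)]<\infty$ for some step price.*

*Proof.* It suffices to show that $\{U^+(V_T(\eta)):\eta\in\mathcal A_c\}$ is uniformly integrable. Proposition 3.1, concavity and Fatou's lemma then turn a maximizing sequence into a maximizer. In case b), uniform integrability follows from (3).

In case a) we use an argument of Kramkov and Schachermayer [KS03]. We may assume that $U(x_0)\ge0$ for some $x_0$. The family is then bounded in $L^1$ by $u(c+x_0)<\infty$. If it is not uniformly integrable, there are $\alpha>0$, disjoint events $A_n$ and $\eta^n\in\mathcal A_c$ with $E[U^+(V_T(\eta^n))1_{A_n}]\ge\alpha$. The strategy $\eta^1+\dots+\eta^n$ then gives $u(x_0+nc)\ge n\alpha$, contrary to a). ∎

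Case a) includes the hypotheses on $U$ in [Gua02, Theorem 5.2], namely $u(c)<\infty$ and asymptotic elasticity less than one. This is clear if $U\le0$. Otherwise there are $\gamma<1$ and $x_1$ with $0<U(\lambda x)\le\lambda^\gamma U(x)$ for $x\ge x_1$ and $\lambda\ge1$ [KS99, Lemma 6.3]. Then $u(\lambda c)\le\lambda^\gamma u(c+x_1)$, and the right side is finite by concavity of $u$.

Case b) needs no condition on the elasticity, as the next example illustrates.

**Example 5.2.** Let $m=0$ and $X^i_t=\exp(\mu_it+\sigma_iG^i_t)$, where $\sigma_i>0$ and the $G^i$ are adapted fractional Brownian motions, with arbitrary Hurst indices and arbitrary dependence. Let $b^i=(1-k_i)X^i$ and $a^i=(1+k_i)X^i$, with constants $k_i\in(0,1)$. Then every utility, including the linear one, has a maximizer.

Choose $r>0$ with $e^{2r}-1\le\min_ik_i/2$. Define $p^i$ by the formula for $X^i$, with two changes. Round $t$ down to a grid of mesh $h$, where $|\mu_i|h\le r$, and update $G^i$ only when it has moved by $r/\sigma_i$. Then $|p^i-X^i|\le k_iX^i/2$, so $p$ is a step price with $\Delta W\le2$. Hence

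$$\Xi\le3^{\,T/h+N_1+\dots+N_d},$$

where $N_i$ counts the updates of $G^i$. The number of fluctuations of a given size of a fractional Brownian motion on $[0,T]$ has exponential moments of all orders [CPSY18]. By Hölder's inequality $E[\Xi]<\infty$, and Theorem 5.1 b) applies.

### 5.2 At and beyond the edge of no arbitrage

**Example 5.3.** Let $m=0$, $d=1$ and $X_t=e^t$, with a constant cost $k>0$ such that $(1-k)e^T>1+k$. Buying and holding is an arbitrage, and there is no consistent price system, even locally. Nevertheless, optimal strategies exist by Corollary 4.4. The arbitrage cannot be scaled up, because every purchase first lowers the liquidation value.

Remark 3.6 of [Gua02] leaves open whether solutions exist when consistent prices are available at the actual costs but not at smaller ones. Under Assumption 2.1, Corollary 4.4 a) answers this positively. There is no conflict with the failure of compactness in [Gua02, Example 5.5]. The price in that example crosses a fixed interval infinitely often before $T$, so it is not càdlàg.

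### 5.3 What cannot be relaxed

The first counterexample shows that the credit line $\beta$ cannot be omitted from (NUPC).

**Example 5.4.** Let $T=1$, let $\tau$ be a standard exponential time, and use the filtration generated by $1_{\{\tau\le t\}}$. Put

$$S_t=t\wedge\tau-1_{\{\tau\le t\}},\qquad b_t=1+\frac{1_{\{\tau\le t\}}}{1-\tau},\qquad a=b+1 .$$

The process $S$ is a bounded martingale, and the costly asset alone satisfies NUPBR by Corollary 4.4. However, $\varphi^n_t=(1-t)^{-1}1_{\{t\le1-1/n\}}$ satisfies $\varphi^n\cdot S\ge-\beta$, while $(\varphi^n\cdot S)_1=\log n$ on $\{\tau>1\}$.

So (NUPC) fails, and no strictly increasing utility attains a finite maximum. One share of the costly asset insures the frictionless position against its only possible loss.

The second counterexample shows that NUPBR does not imply existence if the spread is merely positive at every time, or if $\mathcal A_c$ is replaced by $\mathcal A'_c$. Its mechanism is familiar from examples of non-closedness in discrete time, such as [Sch04, Example 3.1].

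**Example 5.5.** Let $T=2$, $m=0$ and $d=1$. A variable $\zeta$, uniform on $(0,1)$, is revealed at time $1$. An independent sign $\xi$ with $P(\xi=1)=3/4$ is revealed at time $2$. Let $b=1$ and $a=2$ on $[1,2)$, and let $b_2=1+\xi\zeta$ and $a_2=b_2+1$. On $[0,1)$ consider two variants:

1. $b_t=1$ and $a_t=2-t$, with the class $\mathcal A_c$. The spread is always positive, but its infimum is zero.
2. $b_t=1/2$ and $a_t=1$, with the class $\mathcal A'_c$. Assumption 2.1 holds, but (6) fails.

In both variants $b\le1\le a$ on $[0,2)$, so

$$V_2\le c+\xi\zeta\theta_2-(L_2-L_1).$$

Since $\theta_2$ is a function of $\zeta$, solvency forces $\zeta|\theta_2|\le c$. Thus $V_2\le2c$, and NUPBR holds.

The function $x\mapsto E[\log(c+\xi x)]$ has the unique maximizer $c/2$, so $E[\log V_2]\le E[\log(c+\xi c/2)]$. This bound is the supremum. Indeed, buy $n$ shares just before time $1$, and reduce the position to $\min(n,c/(2\zeta))$ just after. This strategy belongs to the relevant class and yields $V_2=c+\xi\min(n\zeta,c/2)$.

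A maximizer would need $L_2=L_1$ and $\theta_2=c/(2\zeta)$. Then $c/(2\zeta)\le L_1$, which is impossible, because predictability makes $L_1$ a constant.

## References

[BY18] E. Bayraktar and X. Yu. On the market viability under proportional transaction costs. *Math. Finance* 28 (2018). See also the erratum, arXiv:1312.3917.

[CCFM17] H. N. Chau, A. Cosso, C. Fontana and O. Mostovyi. Optimal investment with intermediate consumption under no unbounded profit with bounded risk. *J. Appl. Probab.* 54 (2017).

[CH22] C. Czichowsky and R. Huwyler. Robust utility maximisation under proportional transaction costs for càdlàg price processes. arXiv:2211.00532.

[CO11] L. Campi and M. Owen. Multivariate utility maximization with proportional transaction costs. *Finance Stoch.* 15 (2011).

[CPSY18] C. Czichowsky, R. Peyre, W. Schachermayer and J. Yang. Shadow prices, fractional Brownian motion, and portfolio optimisation under transaction costs. *Finance Stoch.* 22 (2018). The fluctuation estimate is in Section 4 of arXiv:1608.01415.

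[CS06] L. Campi and W. Schachermayer. A super-replication theorem in Kabanov's model of transaction costs. *Finance Stoch.* 10 (2006).

[CS16a] C. Czichowsky and W. Schachermayer. Duality theory for portfolio optimisation under transaction costs. *Ann. Appl. Probab.* 26 (2016).

[CS16b] C. Czichowsky and W. Schachermayer. Strong supermartingales and limits of nonnegative martingales. *Ann. Probab.* 44 (2016).

[DM82] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B.* North-Holland, 1982.

[DS94] F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. *Math. Ann.* 300 (1994).

[DS99] F. Delbaen and W. Schachermayer. A compactness principle for bounded sequences of martingales with applications. *Progr. Probab.* 45, Birkhäuser, 1999.

[FK97] H. Föllmer and D. Kramkov. Optional decompositions under constraints. *Probab. Theory Related Fields* 109 (1997).

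[Gua02] P. Guasoni. Optimal investment with transaction costs and without semimartingales. *Ann. Appl. Probab.* 12 (2002). Numbering follows the version of March 25, 2002.

[IP15] P. Imkeller and N. Perkowski. The existence of dominating local martingale measures. *Finance Stoch.* 19 (2015).

[JS03] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* Second edition, Springer, 2003.

[KK07] I. Karatzas and C. Kardaras. The numéraire portfolio in semimartingale financial models. *Finance Stoch.* 11 (2007).

[KS99] D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* 9 (1999).

[KS03] D. Kramkov and W. Schachermayer. Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* 13 (2003).

[KSi26] Yu. Kabanov and A. Sidorenko. On convergence of the Mayer problems arising in the theory of financial markets with transaction cost. arXiv:2605.11717.

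[KSt01] Yu. Kabanov and C. Stricker. A teachers' note on no-arbitrage criteria. *Séminaire de Probabilités XXXV*, Springer, 2001.

[Küh23] C. Kühn. The fundamental theorem of asset pricing with and without transaction costs. arXiv:2307.00571.

[LŽ13] K. Larsen and G. Žitković. On utility maximization under convex portfolio constraints. *Ann. Appl. Probab.* 23 (2013).

[Mém80] J. Mémin. Espaces de semi martingales et changement de probabilité. *Z. Wahrsch. Verw. Gebiete* 52 (1980).

[Sch04] W. Schachermayer. The fundamental theorem of asset pricing under proportional transaction costs in finite discrete time. *Math. Finance* 14 (2004).

[Yan80] J.-A. Yan. Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$. *Séminaire de Probabilités XIV*, Springer, 1980.
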